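# Stationary points of optimal value functions in parametric nonconvex minimax programming: dimension-free oracle complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal value function $\mu$ of a parametric minimax problem with $m$ branches and a fixed feasible set. The branches are uniformly Lipschitz in the parameter and have uniformly Lipschitz parameter gradients. An exact solver returns the values and parameter gradients of all branches at one optimal solution. We ask how many solver calls are needed to come within distance $O(\varepsilon)$ of a point where $\mu$ has a Clarke subgradient of norm at most $\varepsilon$. We obtain bounds independent of the dimension. If $\mu$ is bounded below, $O(\varepsilon^{-m-1})$ deterministic calls suffice, and for each fixed $m\ge4$ the optimal randomized complexity is $\Theta(\varepsilon^{-m})$. If $\mu$ is only known to be bounded above and $m\ge 2$, the optimal complexity is $m^{\Theta(\varepsilon^{-2})}$. In the first setting, no dimension-free bound holds for Mordukhovich subgradients, even when $m=2$.

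**Keywords** Parametric nonconvex minimax programming · Optimal value function · Optimality conditions · Clarke and Mordukhovich subdifferentials · Oracle complexity

**Mathematics Subject Classification** 49K35 · 49J52 · 90C31 · 90C60

## 1 Introduction

In a *discrete minimax problem* one minimizes the largest of finitely many functions, which we call branches. When the branches depend on a parameter, the optimal value function $\mu$ often becomes the objective of an outer problem. A designer wants to make it small, while a worst-case analysis wants to make it large. Without convexity, the realistic goal in both cases is a stationary point of $\mu$.

*Sensitivity analysis* describes subgradients of $\mu$ through the data. An, Hung, Ngoan and Tuyen [2] proved upper estimates for the Mordukhovich subdifferential of $\mu$. For smooth branches and no constraints, these express each subgradient as a convex combination of parameter gradients of the branches. Related estimates were given by Guo, Ye and Zhang [9]. For definable data, Pauwels [13] and Bolte, Pauwels and Traoré [4] showed that formulas of this type yield conservative fields.

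Such estimates are one-sided. They may contain zero when $\mu$ has no stationary point at all (Example 3.1), so they do not provide a valid stopping test. This leaves open whether stationarity of $\mu$ itself can be reached and certified from solutions of the minimax problem, and at what cost.

*Complexity theory* answers this at two extremes. For one smooth branch, gradient descent on $\mu$ needs $O(\varepsilon^{-2})$ steps, the optimal order for smooth functions [6]. Moreover, $-\mu$ is then weakly convex, and the method of Davis and Drusvyatskiy [8] comes near an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ steps. For general Lipschitz functions, Kornowski and Shamir [10] proved that this task needs exponentially many local queries in the dimension. Dimension-free methods for that class, starting with Zhang et al. [17], use the weaker Goldstein notion, which averages subgradients taken at different points.

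With two or more branches, $\mu$ need not be weakly convex, weakly concave or directionally differentiable. We show that its complexity is nevertheless governed by the number $m$ of branches, whatever the dimension. Under assumption (A) below, with an exact solver and with the other constants fixed, we prove the following.

- If $\mu$ is bounded below, a deterministic method needs $O(\varepsilon^{-m-1})$ calls (Theorem 3.2). For $m\ge4$, the optimal randomized complexity is $\Theta(\varepsilon^{-m})$ (Theorems 3.3 and 4.1).
- If $\mu$ is bounded above and $m\ge2$, the optimal complexity is $m^{\Theta(\varepsilon^{-2})}$ (Theorems 3.4 and 4.2). Thus a second branch turns the polynomial rate of [8] into an exponential one.
- The first item concerns Clarke subgradients. For Mordukhovich subgradients no dimension-free bound exists, even for $m=2$ (Theorem 4.3).

Our main tool is a descent theorem. Away from stationary points, a small set built from the branch gradients contains a descent step, even when zero lies in their convex hull. The proof combines Chang's pseudo-gradient flow [7] with a fixed point argument, in the spirit of linking theorems [15].

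Section 2 states the problem. Section 3 contains the descent theorem and the algorithms. Section 4 proves the lower bounds, and Section 5 lists the cases left open.

All spaces are Euclidean, with norm $|\cdot|$ and closed balls $\mathbb B(x,r)$. We write $\partial f$ for the Mordukhovich subdifferential of a locally Lipschitz function and $\partial_Cf=\operatorname{conv}\partial f$ for its Clarke subdifferential. Constants in $O_m(\cdot)$ and $\Theta_m(\cdot)$ depend only on $m$.

## 2 Preliminaries

Let $G$ be an arbitrary nonempty set. For $x\in\mathbb R^n$ consider
$$\mu(x):=\min_{y\in G}\ \max_{1\le k\le m}\varphi_k(x,y).\tag{$P_x$}$$
Our standing assumption, with constants $L,\beta>0$, is:

**(A)** The minimum is attained for every $x$. Each $\varphi_k(\cdot,y)$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient.

Then $\mu$ is $L$-Lipschitz. A *solver*, called at $x$, selects an optimal solution $y$ and returns $\varphi_k(x,y)$ and $g_k:=\nabla_x\varphi_k(x,y)$ for all $k$, including the inactive indices. Put $C:=\operatorname{conv}\{g_1,\dots,g_m\}$. Since $y$ is feasible for every parameter,
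$$\mu(x+h)\le\mu(x)+\max_{g\in C}\langle g,h\rangle+\tfrac\beta2|h|^2\qquad(h\in\mathbb R^n).\tag{2.1}$$

**Definition 2.1** A point is *$\varepsilon$-stationary* if $\mu$ has a Clarke subgradient of norm at most $\varepsilon$ there. It is *$(\delta,\varepsilon)$-near-stationary*, or simply near-stationary, if it lies within distance $\delta$ of such a point.

**Definition 2.2** Let $Q_{\min}$ be the least number of solver calls with which a randomized algorithm finds a near-stationary point with probability at least $2/3$. The guarantee must hold in every dimension, for every solver, and for every problem satisfying (A) and $\mu(0)-\inf\mu\le\Delta$. Define $Q_{\max}$ in the same way under the condition $\sup\mu-\mu(0)\le\Delta$.

Throughout, we assume $\varepsilon\le L/2$ and set
$$\kappa:=L/\varepsilon,\qquad r:=\min\{\delta/2,\ \varepsilon/(16\beta)\},\qquad q:=m-1.$$

**Remark 2.1** A program with objective $f$ and parameter-dependent constraints $f_1,\dots,f_q\le0$ has the form $(P_x)$ whenever the penalty $f+c\max\{0,f_1,\dots,f_q\}$ is exact for all $x$. Conversely, a problem with two branches is a program with one coupling constraint: minimize $\varphi_1+s$ subject to $s\ge0$ and $\varphi_2-\varphi_1\le s$.

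We use two known results.

**Theorem 2.1** (Browder [5]) *Let $D\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Psi:[0,r]\times D\to D$ be continuous. Then $\{(\tau,z)\mid\Psi(\tau,z)=z\}$ has a compact connected subset meeting both $\{0\}\times D$ and $\{r\}\times D$.*

**Lemma 2.1** (See [11, Proposition 1.113] and [16, Theorem 10.13]) *A Mordukhovich subgradient of a minimum of finitely many locally Lipschitz functions is a Mordukhovich subgradient of an active one. If $\Psi$ is locally Lipschitz, $f(x)=\min_{s\in[0,1]}\Psi(x,s)$ and $\xi\in\partial f(x)$, then*
$$(\xi,0)\in\partial\Psi(x,s)+\{0\}\times N(s;[0,1])$$
*for some minimizer $s$, where $N$ is the normal cone.*

For $m\ge2$, let $e_1,\dots,e_m\in\mathbb R^q$ be the unit vertices of a regular simplex. Then
$$\sum_ke_k=0,\qquad\max_k\langle e_k,h\rangle\ge\frac{|h|}q,\qquad\frac1m\sum_k\langle e_k,h\rangle^2=\frac{|h|^2}q.\tag{2.2}$$

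**Lemma 2.2** *Let $f(z,v)=\min_\alpha[\psi_\alpha(z)+\phi_\alpha(v)]$, with the minimum attained, each $\psi_\alpha$ differentiable, and each $\phi_\alpha:\mathbb R^q\to\mathbb R$ being $\Lambda$-Lipschitz. Then $f$ is the optimal value function for the branches*
$$\varphi_k\big((z,v),(\alpha,v')\big)=\psi_\alpha(z)+\phi_\alpha(v')+q\Lambda\langle e_k,v-v'\rangle .$$
*A solver can answer using only $f(z,v)$ and $\nabla\psi_\alpha(z)$ for one active $\alpha$.*

**Proof** By (2.2), the largest branch is at least $\psi_\alpha(z)+\phi_\alpha(v)$. All branches equal this number when $v'=v$. $\square$

In particular, every Lipschitz function of $m-1$ variables is an optimal value function.

## 3 Optimality conditions

### 3.1 A descent theorem for optimal value functions

Let $z_0$ be the element of least norm in $C$. If $|z_0|>\varepsilon/4$, then (2.1) gives
$$\mu(x-rz_0/|z_0|)\le\mu(x)-\varepsilon r/8.\tag{3.1}$$
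The next theorem treats the remaining case, in which the right-hand side of (2.1) may offer no descent at all.

**Theorem 3.1** (Descent theorem) *Assume (A). Suppose that $|z_0|\le\varepsilon/4$ and that $x$ is not near-stationary. Then there is a compact connected set*
$$\Gamma\subset\tfrac{2r}{\varepsilon}(z_0-C)\cap\mathbb B(0,r),\qquad 0\in\Gamma,$$
*with the following properties:*

(i) *$\mu(x+v)\le\mu(x)-\varepsilon|v|/2$ for every $v\in\Gamma$;*

(ii) *$\mu(x+v^*)\le\mu(x)-\varepsilon r/2$ for some $v^*\in\Gamma$.*

**Proof** At each $p\in\mathbb B(x,2r)$, the normalized least-norm element of $\partial_C\mu(p)$ has inner product greater than $\varepsilon$ with every element of $\partial_C\mu(p)$. By upper semicontinuity this persists near $p$. A partition of unity gives a smooth, compactly supported vector field of norm at most one with the same property throughout $\mathbb B(x,2r)$. Let $\Phi_\tau$ be its flow. Then $|\Phi_\tau(p)-p|\le\tau$, and $\mu$ increases at rate at least $\varepsilon$ along trajectories inside that ball.

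Put $D=C-z_0$ and $\lambda=2\tau/\varepsilon$, and let $P_D$ be the metric projection onto $D$. Apply Theorem 2.1 to
$$\Psi(\tau,z)=P_D\big(z+\Phi_\tau(x-\lambda z)-x\big).$$
Let $\Gamma$ be the image of the resulting connected set under $(\tau,z)\mapsto v=-\lambda z$. It contains $0$. It lies in $-\frac{2r}\varepsilon D$ because $0\in D$.

Consider a fixed point with $\tau>0$, and write
$$h:=\Phi_\tau(x+v)-x=-\lambda z+u,\qquad|u|\le\tau.$$
The equation $z=P_D(z+h)$ says that $z$ maximizes $\langle\cdot,h\rangle$ on $D$. Hence
$$0\le\max_{g\in D}\langle g,h\rangle=\langle z,h\rangle\le-\lambda|z|^2+\tau|z|\le\frac{\tau^2}{4\lambda}=\frac{\varepsilon\tau}8 .$$
It follows that $|v|=\lambda|z|\le\tau$. Also $|h|^2=\langle u,h\rangle-\lambda\langle z,h\rangle\le\tau|h|$, so $|h|\le\tau$.

The trajectory from $x+v$ to $x+h$ stays in $\mathbb B(x,2r)$. Together with (2.1), this gives
$$\mu(x+v)+\varepsilon\tau\le\mu(x+h)\le\mu(x)+\frac{\varepsilon\tau}8+\frac{\varepsilon\tau}4+\frac{\beta\tau^2}2\le\mu(x)+\frac{\varepsilon\tau}2 .$$
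Since $|v|\le\tau$, we obtain (i). Taking $\tau=r$ gives (ii). $\square$

As a first consequence, the upper estimates of [2] have a partial converse that involves at most $m-1$ dimensions.

**Corollary 3.1** *Assume (A) and let $x^*\in C$. Suppose that*
$$\mu(x+v)\ge\mu(x)+\langle x^*,v\rangle-o(|v|)$$
*as $v\to0$ in the cone $\mathbb R_+(x^*-C)$. Then $x^*\in\partial_C\mu(x)$.*

**Proof** Subtracting $\langle x^*,\cdot\rangle$ from the branches, we may assume $x^*=z_0=0$. If $0\notin\partial_C\mu(x)$, then for some $\varepsilon>0$ and all small $\delta$ the point $x$ is not near-stationary. Theorem 3.1(ii) contradicts the hypothesis as $\delta\to0$. $\square$

**Example 3.1** Let $n=1$, $G=\mathbb R$ and $\varphi_{1,2}(x,y)=y^3\pm2(x-y^3)$. The solution $y=x^{1/3}$ is unique and continuous, and $\mu(x)=x$. At $x=0$, the estimate of [2, Theorem 4.1] is $\partial\mu(0)\subset[-2,2]=C$. This set contains zero, although $\mu'\equiv1$. The least-norm element of $C$ gives no step, whereas the set in Theorem 3.1 contains descent steps.

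### 3.2 Applications to the computation of stationary points

**Theorem 3.2** (Deterministic minimization) *Assume (A) and $\mu(0)-\inf\mu\le\Delta$. A deterministic algorithm finds a near-stationary point with at most*
$$\Big(1+\frac{8\Delta}{\varepsilon r}\Big)\Big(1+\min\big\{(9\kappa)^{m-1},\ m^{\lceil64\kappa^4\rceil}\big\}\Big)$$
*solver calls.*

**Proof** Start at $0$, and call the solver at the current point $x$. If $|z_0|>\varepsilon/4$, take the step (3.1). Otherwise query $x+v$ for all $v$ in an $r/(4\kappa)$-net of $\frac{2r}\varepsilon(z_0-C)\cap\mathbb B(0,r)$. Move to a point that decreases $\mu$ by at least $\varepsilon r/4$. If there is none, stop: by Theorem 3.1(ii), $x$ is near-stationary. There are at most $8\Delta/(\varepsilon r)$ moves.

The set to be covered lies in a subspace of dimension at most $q$, so $(1+8\kappa)^q$ points suffice. Alternatively, put $s=\lceil64\kappa^4\rceil$. By Maurey's sampling argument [14], each point of $C$ is within $L/\sqrt s$ of an average of $s$ vectors chosen from $g_1,\dots,g_m$ with repetition. This gives a net of size at most $m^s$. $\square$

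The connectedness of $\Gamma$ saves a factor $\kappa$. As in Aldous's local search [1], we sample before exploring.

**Theorem 3.3** (Randomized minimization) *Let $m\ge4$. Assume (A) and $\mu(0)-\inf\mu\le\Delta$. There is a randomized algorithm that always returns a near-stationary point and whose expected number of solver calls is*
$$O_m\Big(\Big(1+\frac\Delta{\varepsilon r}\Big)\kappa^{m-2}\Big).$$

**Proof** If $|z_0|>\varepsilon/4$, take the step (3.1). Otherwise work in $E=\operatorname{span}(C-z_0)$, of dimension at most $q$. Put $f(v)=\mu(x+v)-\mu(x)$ and $\rho=r\kappa^{-1/q}$.

Choose a finite subset $Z$ of the annulus $\{v\in E\mid\rho\le|v|\le r\}$ such that the balls $D_z=\mathbb B(z,|z|/(16\kappa))$ cover the annulus. Maximal separated sets in dyadic annuli give such a set with three further properties:

- $|Z|=O_m(\kappa^q\log\kappa)$;
- each ball meets $O_m(1)$ others;
- $O_m(\kappa^{q-1})$ balls meet $\mathbb B(0,\rho)$.

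Call $z\in Z$ *low* if $f(z)\le-\varepsilon|z|/4$. By Theorem 3.1(i) and the Lipschitz property, $z$ is low whenever $D_z$ meets $\Gamma$.

*Sampling.* If $Z\neq\emptyset$, query $\lceil\kappa^{1-q}|Z|\ln|Z|\rceil$ independent uniform points of $Z$. If one is low, move there and begin a new iteration.

*Exploration.* Otherwise query an $r/(4\kappa)$-net of $E\cap\mathbb B(0,\rho)$, which has $O_m(\kappa^{q-1})$ points. Query every $z$ whose ball meets $\mathbb B(0,\rho)$. Whenever a queried $z$ is low, query all $z'$ with $D_{z'}\cap D_z\ne\emptyset$. If some queried point has $f\le-\varepsilon r/4$, move there. If none has, return $x$.

Suppose that $x$ is not near-stationary. If $|v^*|\le\rho$, the net yields a move. Otherwise, the connectedness of $\Gamma$ gives a chain of intersecting balls $D_z$, all meeting $\Gamma$, that joins $\mathbb B(0,\rho)$ to $v^*$. Their centers are low, so all are queried. The last center satisfies $f\le-\varepsilon r/2+\varepsilon r/16$. Thus the algorithm stops only at near-stationary points.

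Every move decreases $\mu$ by at least $\varepsilon\rho/8$, and one sampling costs $O_m(\kappa\log^2\kappa)$ calls. The total sampling cost is therefore
$$O_m\big((1+\Delta/(\varepsilon r))\,\kappa^{1+1/q}\log^2\kappa\big),$$
which is within the stated bound because $q\ge3$.

There are at most $1+4\Delta/(\varepsilon r)$ explorations. One with at most $\kappa^{q-1}$ low points costs $O_m(\kappa^{q-1})$ calls. If there are more low points, sampling misses them all with probability at most $1/|Z|$. The additional expected cost is then at most one call per iteration. $\square$

For maximization we combine the perceptron argument [12] with branching, as is done for core-sets in clustering [3].

**Theorem 3.4** (Maximization) *Let $m\ge2$. Assume (A) and $\sup\mu-\mu(0)\le\Delta$. With at most*
$$\Big(1+\frac{4\Delta}{\varepsilon r}\Big)m^{\lceil64\kappa^2\rceil}$$
*calls, a deterministic algorithm finds a point within distance $\delta$ of some $x'$ with $d(0,\partial(-\mu)(x'))\le\varepsilon$. In particular, the output is near-stationary.*

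**Proof** At the current point $x$, build a tree with root $x$ and $\lceil64\kappa^2\rceil$ levels. Call the solver at each node $p$. Its children are the projections onto $\mathbb B(x,r)$ of the points $p+\frac{\varepsilon r}{8L^2}g_k$. If some node satisfies $\mu(p)\ge\mu(x)+\varepsilon r/4$, restart there. Otherwise return $x$.

Suppose that $x$ is returned and that $\mu(z)>\mu(x)+\varepsilon r/2$ for some $z\in\mathbb B(x,r)$. By (2.1), each node $p$ has an index $k$ with $\langle g_k,z-p\rangle>\varepsilon r/8$. Passing to that child decreases the squared distance to $z$ by more than $r^2/(64\kappa^2)$. This cannot happen $\lceil64\kappa^2\rceil$ times.

Hence $\mu\le\mu(x)+\varepsilon r/2$ on $\mathbb B(x,r)$. The minimum of $-\mu+\varepsilon|\cdot-x|$ over this ball is therefore attained at an interior point $x'$. The Lipschitz sum rule completes the proof. $\square$

## 4 Lower complexity bounds

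In each proof we draw a random problem, so it suffices to consider deterministic algorithms. The idea of hiding a narrow descending channel is due to Kornowski and Shamir [10]. That of disclosing hidden coordinates one at a time is used by Carmon et al. [6].

### 4.1 Minimization of the optimal value function

**Theorem 4.1** *For each $m\ge3$ there are $c_m,C_m>0$ such that*
$$Q_{\min}\ge c_m\frac{\beta\Delta}{\varepsilon^2}\kappa^{m-2}$$
*whenever $\delta\le\varepsilon/\beta$ and $C_m\varepsilon^2\le\beta\Delta\le L^2$.*

**Proof** We build $T$ channels, each of which hides the way to the next. Fix $T\in\mathbb N$ and $\Lambda\ge100$. Let $p=O_m(\Lambda^{1-q})$ be the normalized measure of a cap of Euclidean radius $13/\Lambda$ on the unit sphere of $\mathbb R^q$. Put $I=\lfloor1/(20p)\rfloor$ and $J=2I+1$. We take $\Lambda$ large enough that $I\ge1$.

*Step 1. Random curves.* For $\eta\in(0,0.1)$, cut $[0,1]$ into $J$ intervals of equal length in the variable $\ln(s+\eta)$. For $0\le t<T$, draw independent uniform unit vectors $w_t^0,\dots,w_t^J\in\mathbb R^q$.

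On the $j$th interval, let $w_t(s)$ follow the shortest arc from $w_t^{j-1}$ to $w_t^j$. The fraction of the arc covered is a fixed $C^1$ function of the relative logarithmic position, with zero derivative at both ends. Choose $\eta$ so small that every interval has logarithmic length at least one and
$$|w_t'(s)|\le\frac1{10\Lambda(s+\eta)}.\tag{4.1}$$
Put $\gamma_t(s)=sw_t(s)$. By rotational invariance, each $w_t(s)$ is uniformly distributed.

*Step 2. A chain of channels.* We use the following $C^{1,1}$ functions on $\mathbb R$.

- $h$ vanishes on $(-\infty,0]$, and $h'(s)=\min\{s,1\}$ for $s\ge0$.
- $b(s)=h(-1-s)$ and $\theta(s)=\max\{2s-1,0\}^2$.
- $\omega(s)=\sin^2(s-1)$ on $[1,1+\pi/2]$. It equals $0$ to the left and $1$ to the right of this interval.
- $\zeta$ is constant on $[3,\infty)$, with $0\le\zeta,\zeta'\le10^{-2}$ everywhere and $\zeta'\ge10^{-3}$ on $[-2,2]$.

For $u\in\mathbb R^T$, write $\omega_j=\omega(u_j)$ and $\omega_0=1$. Set
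$$\psi_t=4(1-\omega_t)+4\sum_{j>t}\omega_j-1,\qquad\phi_t(s)=(s+\eta)\psi_t-\theta(s)\zeta(u_{t+1}).$$
For $v\in\mathbb R^q$, define
$$f(u,v)=\sum_{j=1}^T\big(b(u_j)-6\omega_j\big)+\min\Big\{|v|,\ \min_{0\le t<T,\ s\in[0,1]}\big[\phi_t(s)+\Lambda|v-\gamma_t(s)|\big]\Big\}.$$
We call $|v|$ the *background* and the terms with index $t$ *channel $t$*.

Since $\theta(s)\le s$ on $[0,1]$, channel $t$ is inactive when $\psi_t\ge2$. Since $\psi_t\ge-1$, comparison with the background shows that every active pair $(t,s)$ satisfies
$$|v-\gamma_t(s)|\le3(s+\eta)/\Lambda.\tag{4.2}$$
In particular, $\ln(s+\eta)$ is within $0.04$ of $\ln(|v|+\eta)$.

*Step 3. If $\xi=(\xi_u,\xi_v)\in\partial_Cf(u,v)$ and $|\xi|\le c_0:=10^{-4}$, then $u_T\ge2$.*

By Lemma 2.1, $\xi$ is a convex combination of subgradients generated by active terms. Thus, for every Clarke subgradient, the components of $\xi_u$ satisfy
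$$-12\le\xi_j\le b'(u_j)-\omega'(u_j)\le0,\qquad\xi_j=0\ \text{ if }u_j\ge3.\tag{4.3}$$
Note that $\min\{\omega,1-\omega\}\le(\omega')^2/2$. If $|\xi|\le c_0$, it follows that $u_j\ge-2$ for all $j$, and that $\sum_j\min\{\omega_j,1-\omega_j\}\le0.005$.

Let $t$ be the last index with $\omega_t\ge1/2$. If $t=T$, then $u_T\ge2$. Suppose $t<T$. Then $\psi_t\le-0.98$ and $u_{t+1}\in[-2,2]$, and all other channels are inactive.

Write $\phi,\gamma,w$ for $\phi_t,\gamma_t,w_t$. By Lemma 2.1, a subgradient generated by an active $s$ has $v$-component $\Lambda\nu$, where $\nu\in\partial|\cdot|(v-\gamma(s))$ and
$$\Lambda\langle\nu,\gamma'(s)\rangle\le\phi'(s)\ \text{ if }s<1,\qquad\Lambda\langle\nu,\gamma'(s)\rangle\ge\phi'(s)\ \text{ if }s>0.\tag{4.4}$$

*Case 1: the background is active.* Then $v\ne0$, because $\phi(0)<0$. For an active $s$, we use $\gamma=s\gamma'-s^2w'$ with (4.1), (4.4) and (4.2) to get
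$$\Lambda\langle\nu,v\rangle\ge|v|-\phi(s)+s\phi'(s)-0.1s\ge|v|+0.98\eta-0.14s\ge|v|/2.$$
The gradient of the background satisfies the same bound. Hence $|\xi_v|\ge1/2$.

*Case 2: the background is inactive and $s=1$ is active.* By (4.2), every active $s$ is at least $3/4$, so $\theta(s)\ge1/4$. Hence $\xi_{t+1}\le-1/4000$.

*Case 3: the background is inactive and every active $s$ is less than one.* Fix an active $s_0$. By (4.1) and (4.2), every active $s$ satisfies $|\gamma'(s)-w(s_0)|\le0.11/\Lambda$. Since $\phi'\le-0.98$, (4.4) gives $\langle\xi_v,w(s_0)\rangle\le-0.87$.

Each case contradicts $|\xi|\le c_0$.

*Step 4. Hiding the coordinates.* Let $z\in\mathbb R^{T\times N}$ and $u_j=z_{j,\iota_j}$, where the $\iota_j$ are independent and uniform in $\{1,\dots,N\}$. Put $R=6\sqrt T$ and $A=12\sqrt T+1$, and define
$$\mu(z,v)=\min\Big\{f(u,v)+A^2h\Big(\frac{|z|-R}A\Big),\ \ |v|+\sqrt{1+|z|^2}+B\Big\}.$$
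Choose $B=B(T)\ge0$ so that the second entry is inactive for $|z|\le R+A$. Since $f\ge|v|-6T-3$, we have $\mu(0)-\inf\mu\le6T+3$. The same bound gives $R'=R'(T)\ge R+A+1$ such that only the second entry is active for $|z|>R'$.

If $|z|\ge R+A$, all subgradients of both entries have component at least $1/2$ along $z/|z|$.

If $|z|<R+A$, a Clarke subgradient has the form $(\xi_u+\lambda z,\xi_v)$, with $\xi\in\partial_Cf$ and $\xi_u$ placed in the hidden coordinates. Here $\lambda\ge0$, and $\lambda=0$ unless $|z|\ge R$. For $|z|\ge R$, (4.3) gives
$$\langle\xi_u,z\rangle\ge-3\sqrt T|\xi_u|\ge-|z||\xi_u|/2,$$
so $|\xi_u+\lambda z|\ge|\xi_u|/2$. By Step 3, every $(1,c_0/2)$-near-stationary point therefore satisfies
$$|z|\le R',\qquad u_T\ge1.\tag{4.5}$$

Lemma 2.2 represents $\mu$ with $m$ branches. They are $O(\sqrt T+q\Lambda)$-Lipschitz, and their gradients have an absolute Lipschitz constant. We use the solver from that lemma, with a fixed rule for choosing among active terms.

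*Step 5. Counting queries.* We simulate the solver in stages $t=0,\dots,T-1$. At the start of stage $t$, we have disclosed $\iota_1,\dots,\iota_t$ and the curves with index less than $t$.

Queries with $|z|>R'$ involve no hidden data. For the others, the simulation treats $b(u_j)$, $\omega_j$ and their derivatives as zero for $j>t$. This is correct if $|u_j|<1$ for all $j>t$. Channels beyond $t$ are then inactive, and only channel $t$ involves undisclosed data.

Consider the $i$th query of the stage, where $i\le I$. Before answering, disclose $w_t^0,\dots,w_t^{2i}$. Let $s^*=\min\{|v|,1\}$ lie in the $j$th interval.

- If $j\le2i-1$, then by (4.2) all active $s$ lie in the first $2i$ intervals. On these intervals $\theta=0$, so the disclosed data determine the answer.
- If $j\ge2i$, then $|v|\ge\eta$. By (4.1) and (4.2), channel $t$ is inactive unless $\big|v/|v|-w_t(s^*)\big|\le13/\Lambda$. Call this event a *hit*.

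The stage ends at its first hit or after $I$ queries. We then disclose the whole curve and $\iota_{t+1}$, which also determines the answer to a hit.

Until the first hit, the queries coincide with those of a run in which hits are ignored. In that run, the $i$th query is independent of the vectors $w_t^l$ with $l\ge2i-1$. Thus a stage ends by a hit with probability at most $Ip\le1/20$. By Markov's inequality, with probability at least $0.9$ it takes at least $TI/2$ queries to complete all stages.

A vector with $|z|\le R'$ has at most $R'^2$ entries of modulus at least one. Each simulated query, and the output, is independent of the undisclosed indices. For large $N$, the probability that one of these points has $|z|\le R'$ and an undisclosed $|u_j|\ge1$ is therefore at most $0.1$. By (4.5), an algorithm with fewer than $TI/2$ queries succeeds with probability at most $0.2$.

*Step 6. Scaling.* Replace $\mu(x)$ by $(2\varepsilon\ell/c_0)\mu(x/\ell)$, where $\ell$ is a sufficiently large absolute multiple of $\varepsilon/\beta$. The branch gradients become $\beta$-Lipschitz, and $\delta\le\ell$. The initial gap is $O(T\varepsilon^2/\beta)$, and the Lipschitz constant is $O(\varepsilon(\sqrt T+q\Lambda))$. We may therefore take $T=\lfloor c\beta\Delta/\varepsilon^2\rfloor$ and $\Lambda=c\kappa/q$ with a small absolute $c>0$. Then $TI/2$ has the required size. $\square$

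Theorems 3.3 and 4.1, with Markov's inequality, determine the complexity.

**Corollary 4.1** *If $m\ge4$, $\delta=\varepsilon/\beta$ and $C_m\varepsilon^2\le\beta\Delta\le L^2$, then*
$$Q_{\min}=\Theta_m\big(\beta\Delta L^{m-2}\varepsilon^{-m}\big).$$

### 4.2 Maximization and Mordukhovich stationarity

As in [10], we need a convex function whose minimizer is slow to locate. Fix $J\in\mathbb N$, $M\ge8$ and a unit vector $e$. Let $\sigma_1,\dots,\sigma_J$ be independent uniform signs. For $0\le j\le J$, put
$$s_j=(4M(J+1))^{-j},\qquad a_j=\sum_{i=1}^j\sigma_is_{i-1}e,\qquad B_j=\mathbb B(a_j,2M(J+1)s_j).$$
With $a=a_J$, define
$$F_j(x)=\Big(2-\frac j{J+1}\Big)|x-a_j|-Ms_j,\qquad F=\max\{F_0,\dots,F_J,|\cdot-a|\}.$$

**Lemma 4.1** *The function $F$ is convex and $2$-Lipschitz, and the following hold.*

(i) *$F_j(a)\le(4-M)s_j$, $F(a)=0$ and $F\ge|\cdot-a|$.*

(ii) *Outside $B_j$, all terms listed after $F_j$ are strictly smaller than $F_j$.*

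(iii) *Suppose that the answer to any query outside $B_j$ depends only on the query and on $\sigma_1,\dots,\sigma_j$. Then one of $Q$ adaptive queries lies in $B_J$ with probability at most $2Q/J$.*

**Proof** We have $|a_i-a_j|\le2s_j$ for $i\ge j$, which gives (i). It also bounds each later term by $F_j(x)+(M+4)s_j-|x-a_j|/(J+1)$, which gives (ii).

The balls $B_j$ are nested, and the two possible positions of $B_{j+1}$ are disjoint. For each query, disclose new signs until the query lies outside the current ball or no signs remain. The expected number of new signs is at most $\sum_{i\ge0}2^{-i}=2$. Markov's inequality gives (iii). $\square$

**Theorem 4.2** *There are absolute constants $c,\kappa_0>0$ such that*
$$Q_{\max}\ge m^{c\kappa^2}$$
*whenever $m\ge2$, $\kappa\ge\kappa_0$ and $\Delta\ge90\varepsilon\delta$. The bound holds already for branches that are affine in $x$.*

**Proof** By scaling, assume $\varepsilon=1/2$, $\delta=1$, $L=\kappa/2\ge80$ and $\Delta=45$. Put $D=\lfloor(L/40)^2\rfloor$ and $\gamma=D^{-1/2}$. Work in $\mathbb Re_0\oplus(\mathbb R^q)^D$, and let $e_{ik}$ be the vertex $e_k$ placed in block $i$. Draw independent uniform indices $k_i\in\{1,\dots,m\}$, and put
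$$w'=\gamma\sum_ie_{ik_i},\qquad w=e_0+w'.$$

We first show that, for an absolute $c_1>0$ and every unit vector $\hat u\perp e_0$,
$$\Pr\{\langle\hat u,w'\rangle>1/4\}\le p:=m^{-c_1D}.\tag{4.6}$$
Hoeffding's inequality gives the bound $e^{-D/32}$, which suffices for bounded $m$. Call block $i$ *aligned* if $\langle\hat u,e_{ik_i}\rangle>|\hat u_i|/8$. By (2.2), this has probability at most $64/q$. By the Cauchy–Schwarz inequality, the event in (4.6) requires more than $D/64$ aligned blocks. For $q\ge64$ its probability is thus at most $2^D(64/q)^{D/64}$, which suffices for large $m$.

Take $F$ from Lemma 4.1 with $M=L+6$, and define
$$H(x)=\max\{\langle g,x-a\rangle\mid|g|\le L,\ \langle g,w\rangle\le-2\}-s_J,$$
$$V=\max\{-41,\min\{F,H\}\},\qquad\mu=-V.$$
Since $F(0)\le4$, we have $\sup\mu-\mu(0)\le45$.

*Stationary points.* Let $H(x)>-41$. If $H(x)<F(x)$, all subgradients of $V$ have norm at least $\sqrt2$. If $F(x)\le H(x)$, then $x\ne a$. By convexity, every subgradient $\xi$ of an active function then satisfies
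$$\langle\xi,x-a\rangle\ge F(x)\ge|x-a|.$$
Hence every $\varepsilon$-stationary point $x'$ satisfies $H(x')\le-41$.

Write $x'-a=tw+d$ with $d\perp w$. Testing $H$ with $g=-w+Ld/(2|d|)$, or with $g=-w$ if $d=0$, gives $2t\ge40+L|d|/2$. Thus every near-stationary $x$ satisfies $|x-a-tw|\le t/10$ for some $t>0$. The component of $x-a$ orthogonal to $e_0$, after normalization, then has inner product greater than $1/4$ with $w'$. By (4.6), a point chosen independently of $w$ is near-stationary with probability at most $p$.

*The branches.* For every $x$ we give $m$ affine $L$-Lipschitz functions whose minimum is at most $V$ everywhere and equals $V$ at $x$. Their negatives are the branches of a decision $y=x$, which the solver selects at $x$.

Such functions always exist. If $V(x)=-41$, use that constant. Otherwise use supporting affine functions of $F$ and $H$. For most queries, however, we can make a choice that does not involve $w$.

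Let $x\notin B_J$. Let $F_j$ be the first active term of $F$, and let $\ell$ be its tangent at $x$. Write $u=x-a_j=u_0e_0+u'$ with $u'\perp e_0$. Define vectors $p_1,\dots,p_m$ as follows.

- If $|u'|<u_0/2$, take the first block $i$ with $|u_i|\le\gamma u_0/2$. Put $p_k=u_0^{-1}\langle e_{ik},u\rangle e_0-e_{ik}$.
- Otherwise put $p_1=\hat u-e_0/2$ and $p_2=\dots=p_m=0$. Here $\hat u=u'/|u'|$, or a fixed unit vector orthogonal to $e_0$ if $u'=0$. Call $x$ *exceptional* if $\langle\hat u,w'\rangle>1/4$.

In both cases $|p_k|\le2$, $\langle p_k,u\rangle\ge0$ and $0\in\operatorname{conv}\{p_1,\dots,p_m\}$. Put
$$\ell_k(z)=\ell(z)+\tfrac L4\langle p_k,z-x\rangle.$$
These functions are $L$-Lipschitz and equal $F(x)$ at $x$. Their minimum is at most $\ell\le F$.

If $x$ is not exceptional, some $k$ satisfies $\langle p_k,w\rangle\le-\gamma/2$. For this $k$,
$$\langle\nabla\ell_k,w\rangle\le2\sqrt2-L\gamma/8\le-2,\qquad\ell_k(a)\le(4-M)s_j+Ls_j<-s_J.$$
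Hence $\ell_k<H$ everywhere, and the functions $\ell_k$ are a valid choice. We use them at all nonexceptional points outside $B_J$.

Finally, let $1\le Q\le1/(10p)$ and $J=20Q$. Run an algorithm with $Q$ calls against the answers given by the $\ell_k$, stopping if a query lies in $B_J$. This run is independent of $w$. By Lemma 4.1 and (4.6), it differs from the true run with probability at most $0.2$. The success probability is therefore at most $0.2+p<2/3$. $\square$

For fixed $L,\beta,\Delta$, with $\delta=\varepsilon/\beta$ and $\varepsilon\to0$, Theorems 3.4 and 4.2 give $Q_{\max}=m^{\Theta(L^2/\varepsilon^2)}$ uniformly in $m\ge2$.

The last theorem explains why Theorems 3.2 and 3.3 use the Clarke subdifferential.

**Theorem 4.3** *There are absolute constants $L,\beta,\Delta,c>0$ with the following property for all large $n$. Suppose that a randomized algorithm, with probability at least $2/3$, comes within distance $1/8$ of a point $x'$ with $d(0,\partial\mu(x'))\le1/4$ on every problem in $\mathbb R^n$ with $m=2$ satisfying (A) and $\mu(0)-\inf\mu\le\Delta$. Then it needs at least $c\log n/\log\log n$ solver calls in the worst case.*

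**Proof** Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$. Take $F$ on $\mathbb R$ with $M=8$, and let $w$ be a uniform coordinate vector of $\mathbb R^{n-1}$. As in [6], use the bounded $1$-Lipschitz map $\chi(z)=\lambda z$, where $\lambda=(1+|z|^2)^{-1/2}$. Put $\alpha=\langle w,\chi(z)\rangle$ and
$$\mu(t,z)=\sqrt{1+|z|^2}+\min\{F(t),\ 3|t-a|+\alpha-s_J,\ 3|t-a|-\alpha-s_J\}.$$
Lemma 2.2 represents $\mu$ with two branches and absolute constants $L,\beta,\Delta$.

The first entry is active only when $t\ne a$, where its slopes have modulus at least one. The other two entries give the $z$-gradients $\chi\pm\lambda(w-\alpha\chi)$. Since $|\chi|^2+\lambda^2=1$, these have norm at least $\sqrt{1-2|\alpha|}-|\alpha|>1/4$ when $|\alpha|\le1/4$. By Lemma 2.1, every acceptable output has $|\alpha|\ge1/8$.

If $t\notin B_J$ and $|\alpha|\le s_J$, only the first entry is active. Run an algorithm with $Q$ calls against that entry alone, taking $J=20Q$. A query has $t\in B_J$ with probability at most $0.1$. A query or the output has $|\alpha|>s_J$ with probability at most $(Q+1)s_J^{-2}/(n-1)$. Since $s_J<1/8$, success with probability $2/3$ forces
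$$n\le1+10(Q+1)\big(32(J+1)\big)^{2J}.$$
This gives the assertion. $\square$

**Remark 4.1** In all three proofs, the data used to answer a query also determine $\mu$ on a neighborhood of that query. The lower bounds therefore persist if the solver additionally returns $\partial\mu(x)$ and $\partial_C\mu(x)$.

## 5 Concluding remarks

Under assumption (A), exact solutions of a discrete minimax problem suffice to reach and certify Clarke near-stationarity of its optimal value function at a cost independent of the dimension. The cost is polynomial in $1/\varepsilon$ for minimization with a fixed number of branches. For maximization it is exponential in $1/\varepsilon^2$ as soon as there are two branches. These bounds count solver calls and do not measure the work of solving $(P_x)$.

We have not determined the optimal randomized order for minimization when $m=2,3$, nor the optimal deterministic order. The exact dependence on the dimension for Mordukhovich near-stationarity also remains open.
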